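# Locksmith: Approximation Thresholds of Rademacher Averages for Pattern Languages Generated by Boolean Connectives

Claude

*Autonomous unpublished manuscript*

*"Love laughs at locksmiths"* – English proverb

## Abstract

We determine how well the Empirical Rademacher Average (ERA) can be approximated in polynomial time, for every pattern language generated from the items by a fixed finite set of Boolean connectives. Assuming NP ⊄ BPP, the best ratio on $m$ transactions has exponent $0$, $1/2$, or $1$, and we identify the exponent of each language. Itemsets have exponent $1/2$. Together with disjunctions, they are the only languages for which an ERA near its maximum $1/2$ cannot be told from an ERA near $0$.

The proof uses Locksmith, a randomized reduction. It shows that, for any fixed $\eta>0$, it is NP-hard to decide whether the itemsets shatter all but $o(m)$ of the transactions or at most $m^\eta$ of them. Now take any polynomial-time bound to the maximum deviation of itemset frequencies that is valid for all distributions. Unless NP ⊆ BPP, there are distributions on which it returns almost $1$ while the true deviation is at most $m^{-1/2+\eta}$.

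Parity patterns behave in the opposite way. Maximizing their discrepancy is NP-hard, yet repeated Gaussian elimination gives their ERA within an absolute constant factor.

## 1 Introduction

Pattern mining is often performed on a sample, either to save time or because the data come from an unknown distribution. In both cases one needs a bound to the largest difference between the observed and the true frequency of a pattern. Rademacher averages give bounds that adapt to the data, and much effort has gone into evaluating them quickly.

There are two main approaches. Riondato and Upfal [28] compute an upper bound to the ERA in one pass over the sample. It is fast but may be loose. Pellegrina, Cousins, Vandin, and Riondato [24] draw random signs and find the pattern of maximum discrepancy by branch-and-bound. Their algorithm MCRapper gives much smaller bounds, but it may explore exponentially many patterns. They also give a hybrid of the two approaches, and they ask for sharper probabilistic pruning rules. The underlying question is whether a bound can be both *tight* and *fast*, and for which kinds of patterns.

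It is tempting to answer that maximizing the discrepancy is NP-hard, so the ERA must be hard too. This argument is not sound. The hardness concerns adversarial signs, while the ERA is an expectation over random ones, and an expectation can sometimes be estimated without maximizing anything. We show that parity patterns are such a case. For itemsets the ERA is indeed hard, and in a very strong sense.

**Contributions.** We consider all the languages obtained by closing the items under a fixed finite set of Boolean connectives. The hardness statements below are worst-case, and they assume NP ⊄ BPP unless we say otherwise.

- We classify these languages by the approximability of their ERA (Thm. 4.1). The best polynomial-time ratio is bounded by a constant, or has exponent $1/2$, or has exponent $1$.
- For itemsets, an ERA of $1/2-o(1)$ cannot be distinguished from an ERA of at most $m^{-1/2+\eta}$ (Thm. 4.2). If NP has no randomized algorithms running in time $N^{O(\log\log N)}$, this remains true with only $m^{1+\eta}$ items (Corol. 4.4).
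- For parity patterns, an index computed by Gaussian elimination equals the ERA up to absolute constant factors on every sample (Thm. 4.7). This result is unconditional.
- The obstacle for itemsets is not specific to Rademacher averages. Every polynomial-time bound that is valid for all distributions is nearly vacuous on some distribution whose frequencies all converge at almost the rate of a single frequency (Thm. 5.2).

## 2 Related Work

Sample-size bounds for itemsets have been derived from the VC-dimension [27] and from Rademacher averages [28, 24]. The Monte-Carlo estimator used by MCRapper goes back to Bartlett and Mendelson [2]. These works give algorithms and do not study the limits of efficient computation.

For adversarial labels, the best agreement with a conjunction [11, 12] or a parity [14] has no nontrivial approximation unless P = NP. Ten Cate [6] studies fitting and learning for formulas over a fixed set of connectives. In his setting parities, conjunctions, and disjunctions are all inapproximable, whereas for the ERA parities are easy. Mary and Strozecki [21] use Post's lattice to study the enumeration of the same closures that we consider.

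The VC-dimension is hard to approximate for explicit families [20] and for families described by circuits [22]. The closest result to ours is by Chalermsook, Laekhanukit, and Nanongkai [7], who prove that induced matching in bipartite graphs on $m$ vertices is hard to approximate within $m^{1-\eta}$. Sets shattered by itemsets correspond to induced matchings, so the bare ratio $m^{1/2-\eta}$ for itemsets can be derived from their work. However, such reductions guarantee only a shattered fraction $m^{-\eta}$ in the positive case. They leave open whether an efficient algorithm can certify an ERA below, say, $0.01$ whenever the true value is nearly $m^{-1/2}$. We raise the shattered fraction to $1-o(1)$, which rules out certifying even $0.49$.

We borrow several ideas. Our reductions start from known PCPs [8, 13, 15]. They encode accepting views as in [10] and amplify the gap by random sampling as in [3]. Our random blockers are in the spirit of set-cover gadgets [19]. The version with few items is analyzed with the halving algorithm [17] and a sample-compression argument [18]. For parities, we peel bases as Nagamochi and Ibaraki [23] peel forests. The rank function of a code has previously been used to control its behavior under noise and its weight distribution [29, 16].

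Two of the four cases of our classification, called tame and intersecting below, follow from standard tools. To our knowledge, Thms. 4.2, 4.3, and 4.7 and the classification itself are new.

## 3 Preliminaries

A *transaction* is a subset of a set of $d\ge1$ items, which we identify with a vector in $\{0,1\}^d$. A *sample* is a sequence $\mathcal S=(s_1,\dots,s_m)$ of transactions. Polynomial time means polynomial in $m$ and $d$. We write $\log$ for the logarithm in base 2.

### 3.1 Pattern languages

Let $\Omega$ be a finite set of Boolean functions, the *connectives*. The *clone* $[\Omega]$ is the set of all functions computed by formulas over $\Omega$, including single variables. Its $d$-variate members form the family $\mathcal F_\Omega$. For example, $\Omega=\{\wedge,1\}$ gives the itemsets and $\Omega=\{\oplus\}$ gives the parity patterns.

The *trace* of $f$ is $(f(s_1),\dots,f(s_m))$. The set $Y$ of all traces of $\mathcal F_\Omega$ is the closure of the $d$ item columns under coordinatewise application of the connectives. In particular, the traces on any constant number of transactions can be listed in polynomial time. A set of indices is *shattered* if every 0/1 vector on it is the restriction of a trace. We write $\mathsf{vc}$ for the largest size of a shattered set.

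The *dual* of a clone is obtained by replacing each $f(x)$ with $\neg f(\neg x)$. Let $\mathsf M=[\wedge,\vee]$ be the clone of nonconstant monotone functions. Let $\mathrm{maj}$ be the ternary majority, which generates all monotone self-dual functions. For $2\le k\le\infty$, let $\mathsf S^k$ consist of the functions $f$ such that any $k$ or fewer inputs in $f^{-1}(1)$ have a 1 in a common coordinate.

**Theorem 3.1** (Post [26]; see [4]). *Up to duality, every clone $\mathsf C$ has exactly one of the following types.*

- *Tame: $\mathsf C\subseteq[\neg,0]$, or $\mathsf C\supseteq\mathsf M$, or $\mathsf C\supseteq[\mathrm{maj},x\oplus y\oplus z]$, or $\mathsf C=\mathsf S^\infty\cap\mathsf C'$ for a clone $\mathsf C'\supseteq\mathsf M$.*
- *Affine: $[x\oplus y\oplus z]\subseteq\mathsf C\subseteq[\oplus,1]$.*
- *Conjunctive: $[\wedge]\subseteq\mathsf C\subseteq[\wedge,0,1]$.*
- *Intersecting: $\mathsf C=[\mathrm{maj}]$, or $\mathsf C=\mathsf S^k\cap\mathsf C'$ for some $2\le k<\infty$ and a clone $\mathsf C'\supseteq\mathsf M$.*

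*Moreover, every clone is finitely generated.*

An operation with $k+1\ge 3$ arguments is a *near-unanimity* operation if it returns $a$ whenever at least $k$ of its arguments equal $a$. Suppose $Y$ is closed under such an operation. Then, by the Baker–Pixley theorem [1], a vector is in $Y$ as soon as each of its restrictions to at most $k$ coordinates extends to a member of $Y$.

### 3.2 Rademacher Averages

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The *discrepancy* of a trace $y$ is $\sum_i\sigma_iy_i$. The ERA is $\hat{\mathsf R}\doteq\nu/m$, where
$$\nu\doteq\mathbb E_\sigma\max_{y\in Y}\sum_{i=1}^m\sigma_iy_i .$$
The *$n$-MCERA* replaces the expectation in the ERA with an average over $n$ independent sign vectors. When $\mathcal S$ is drawn i.i.d. from $\mu$, both quantities are used to bound the *supremum deviation*
$$\mathsf D(\mathcal F,\mathcal S,\mu)\doteq\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mf(s_i)-\mathbb E_\mu[f]\Big| .$$

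An algorithm *approximates* a quantity $x\ge0$ *within* $\alpha$ if it returns a value in $[x,\alpha x]$ with probability at least $2/3$. The following facts are standard (proof in App. A.1).

**Lemma 3.2.** *For every nonempty $Y\subseteq\{0,1\}^m$:*

1. *$\mathsf{vc}/2\le\nu\le\min\{m/2,\sqrt{(m/2)\ln|Y|}\}$, and $|Y|\le(m+1)^{\mathsf{vc}}$.*
2. *If the indices are partitioned, $\nu$ is at most the sum of its values on the parts.*
3. *If two traces differ in $t\ge1$ coordinates, then $\nu\ge\max\{1/2,\sqrt{t/8}\}$.*

### 3.3 Constraint systems

A *constraint system* has a set $X$ of variables, an alphabet $\Sigma$, and a list of constraints. Each constraint is a $q$-tuple of variables together with a set of accepted strings in $\Sigma^q$. A reduction from 3SAT has *soundness* $s$ if it runs in polynomial time, maps satisfiable formulas to satisfiable systems, and maps unsatisfiable formulas to systems in which every assignment satisfies at most a fraction $s$ of the constraints.

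We write $N$ for the size of the formula. By adding unused variables we assume $|X|\ge N$.

**Theorem 3.3** ([8]; see [9, Thm. 1.5]). *There are absolute constants $q,c$ and a reduction with arity $q$, soundness $\delta=2^{-\sqrt{\log N}}$, and $|\Sigma|\le\delta^{-c}$.*

After merging repeated variables and padding, we may assume that the $q$ variables of each constraint in Thm. 3.3 are distinct.

**Theorem 3.4** (small amortized free-bit complexity [13, 15]). *For every $\theta>0$ there are constants $q$ and $0<s<1$ and a reduction with arity $q$, alphabet $\{0,1\}$, and soundness $s$, in which every constraint accepts at most $s^{-\theta}$ strings.*

By taking conjunctions of a constant number of constraints, we may assume $s\le2^{-8}$ in Thm. 3.4.

## 4 The Approximability of the ERA

Our main result is the following. All proofs not given in the text are in App. A.1.

**Theorem 4.1.** *Fix a finite set $\Omega$ of connectives and $\eta\in(0,1/2)$. Assume NP ⊄ BPP for the negative statements. The following hold for $\mathcal F_\Omega$ and polynomial-time algorithms.*

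1. *If $[\Omega]$ is tame, the $n$-MCERA can be computed exactly for all signs, and the ERA can be approximated within $1+\epsilon$. The time is also polynomial in $n$ and in $1/\epsilon$, respectively.*
2. *If $[\Omega]$ is affine, the ERA can be approximated deterministically within $84$.*
3. *If $[\Omega]$ is conjunctive, the ERA can be approximated within $\sqrt{8m}$ but not within $m^{1/2-\eta}$. One cannot even distinguish $\hat{\mathsf R}\ge1/2-\eta$ from $\hat{\mathsf R}\le m^{-1/2+\eta}$.*
4. *If $[\Omega]$ is intersecting, the ERA can be approximated within $m$ but not within $m^{1-\eta}$. However, $1/2-\hat{\mathsf R}$ can be approximated within a constant that depends only on $\Omega$.*

In cases 1, 2, and 4 there is therefore a constant $\eta>0$ for which $\hat{\mathsf R}\ge1/2-\eta$ can be told from $\hat{\mathsf R}\le\eta$. Only conjunctions and disjunctions admit no such test.

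### 4.1 A maximal gap for itemsets

Case 3 rests on the next theorem. In this subsection and the next, $\mathsf{vc}$ refers to the itemsets.

**Theorem 4.2.** *There is an absolute constant $c_0$ such that the following holds for every $\eta\in(0,1)$. A randomized polynomial-time algorithm maps a 3CNF formula $\varphi$ of size $N$ to a sample of $m\ge N$ transactions over at most $m^{c_0}$ items so that, with probability $1-o(1)$ as $N\to\infty$:*

- *if $\varphi$ is satisfiable, then $\mathsf{vc}\ge m-m/\log m$;*
- *if $\varphi$ is unsatisfiable, then $\mathsf{vc}\le m^\eta$.*

The first bound cannot be raised to $m$ unless NP ⊆ BPP. Indeed, the whole sample is shattered exactly when, for each transaction, some item is missing from it and from no other, and this is easy to check.

Since $\mathsf{vc}\le d$, almost $m$ items are necessary. A second construction comes close to this number, and it lets $m$ be chosen freely.

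**Theorem 4.3.** *For every $\eta\in(0,1)$ there are a constant $c_\eta$ and a randomized algorithm with the following property. Given a formula $\varphi$ of large enough size $N$ and any $m\ge N$, it runs in time polynomial in $m$ and returns $m$ transactions over at most $m^{1+\eta}$ items. With probability $1-o(1)$ as $N\to\infty$:*

- *if $\varphi$ is satisfiable, then $\mathsf{vc}\ge m-m/\log m$;*
- *if $\varphi$ is unsatisfiable, then $\mathsf{vc}\le N^{c_\eta\log\log m}$.*

**Corollary 4.4.**

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$, the two cases of Thm. 4.2 cannot be distinguished in polynomial time even on samples with at most $m^{1+\eta}$ items.*
2. *Unless 3SAT has a randomized algorithm running in time $2^{O(N^\kappa)}$ for every $\kappa>0$, the ERA of the itemsets cannot be approximated in polynomial time within $\sqrt m/2^{(\log\log m)^3}$.*

### 4.2 Locksmith

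Both theorems go through an intermediate problem. Let $V$ be a finite nonempty set of *pins*. A *lock* is a pair $(B,\mathcal K)$, where $B\subseteq V$ is a set of *blockers* and $\mathcal K$ is a collection of subsets of $V$ called *keys*. A set $U\subseteq V$ *opens* the lock if it contains some key and no blocker. For a list of locks, let $\mathsf{opt}$ be the largest number of them that a single $U$ opens.

> **Algorithm 1: Locksmith**
>
> **Input:** a distribution $\mathcal D$ of locks over $V$, an integer $m$.
> **Output:** a sample of $m$ transactions.
>
> 1. Draw $(B_1,\mathcal K_1),\dots,(B_m,\mathcal K_m)$ independently from $\mathcal D$.
> 2. Create the items $\top$, $\bot$, and $(i,K)$ for every $i\le m$ and $K\in\mathcal K_i$.
> 3. For each $j\le m$, set $s_j\gets\{\top\}\cup\{(i,K): i\ne j,\ K\cap B_j=\emptyset\}$.
> 4. Return $(s_1,\dots,s_m)$.

The items $\top$ and $\bot$ have constant columns, so all clones between $[\wedge]$ and $[\wedge,0,1]$ have the same traces on this sample. Adding the item $(i,K)$ to an itemset removes $s_i$ from its support. It also removes every transaction whose blockers meet $K$.

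**Lemma 4.5.** *The sample returned by Alg. 1 satisfies $\mathsf{opt}\le\mathsf{vc}\le\mathsf{opt}+|V|$.*

The additive loss does not grow with $m$, so it becomes negligible when we draw many locks. Call $\mathcal D$ *complete* if some $U$ opens a random lock with probability at least $1-1/\log^2m$. Call it *sound* if every $U$ opens a random lock with probability at most $1/m$.

**Lemma 4.6.** *If $\mathcal D$ is complete, then $\mathsf{vc}\ge m-m/\log m$ with probability at least $1-1/\log m$. If $\mathcal D$ is sound, then $\mathsf{vc}\le2|V|$ with probability at least $1-2^{|V|}/|V|!$.*

It remains to design $\mathcal D$. For Thm. 4.2, a pin assigns a value to a variable, a key satisfies a few random constraints, and the blockers are a sparse random set of values. A satisfying assignment has one value per variable and almost always avoids the blockers. A set $U$ that offers many values per variable almost always hits one. A set that offers few values can be rounded to an assignment.

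This construction needs a large alphabet, and so it creates many keys. Thm. 3.4 gives few keys, but its alphabet is binary, and a random blocker would then stop the satisfying assignment half of the time. For Thm. 4.3 we therefore let a pin assign values to $O(\log\log m)$ variables at once. The difficulty is that $U$ may answer inconsistently on different tuples of variables. We use the halving algorithm to extract one global assignment from $U$. This assignment depends on only a few of the random constraints, so the remaining ones test it independently.

### 4.3 Parity patterns

The traces of an affine language form a coset of a binary linear code:
$$Y=\{(a_i\oplus\langle g_i,z\rangle)_{i\le m} : z\in\mathbb F_2^r\}.\tag{1}$$
Indeed, $Y$ is the affine hull of the item columns together with the constant vectors and complemented columns that the clone allows. Hence the bits $a_i$ and the vectors $g_i$ can be computed in polynomial time.

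> **Algorithm 2: Basis peeling**
>
> **Input:** $g_1,\dots,g_m\in\mathbb F_2^r$.
> **Output:** an estimate $\Lambda$ of $\nu$.
>
> 1. Discard the indices $i$ with $g_i=0$.
> 2. For $j=1,2,\dots$, remove a maximal set $A_j$ of remaining indices whose vectors are linearly independent, and set $r_j\gets|A_j|$. Once no index remains, all later $r_j$ are $0$.
> 3. Return $\Lambda\gets\sum_{j\ge1}(r_j-r_{j+1})\sqrt j$.

**Theorem 4.7.** *For every $Y$ as in (1), and for all choices of the sets $A_j$,*
$$\Lambda/40\le\nu\le2.1\,\Lambda .$$

The upper bound applies Massart's lemma at each scale. For the lower bound we plant a random parity in the signs and show that planting changes the expected maximum discrepancy only a little. The argument never finds a parity of large discrepancy, so it does not conflict with the hardness of that search problem.

## 5 Applications

Upper bounds to the ERA can be inserted in the usual tail bounds for the supremum deviation, such as those in [24]. For tame and affine languages, Thm. 4.1 thus gives polynomial-time bounds that lose at most a constant factor against the exact ERA. We now draw the consequences for itemsets.

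**Monte-Carlo averages.** Pruning rules may exploit the randomness of the signs, and they may be allowed to fail occasionally. Neither freedom yields a good approximation in worst-case polynomial time.

**Corollary 5.1.** *Let $\eta\in(0,1/2)$, and let $n\ge1$ be polynomially bounded in $m$. Unless NP ⊆ BPP, no polynomial-time algorithm approximates the $n$-MCERA of the itemsets within $m^{1/2-\eta}$ on every sample, even if its success probability $2/3$ is also taken over the random signs.*

**Arbitrary sample-dependent bounds.** Let $\mathcal F$ be the itemsets. A *valid bound* is a possibly randomized algorithm $\mathcal A$ such that
$$\Pr\big(\mathsf D(\mathcal F,\mathcal S,\mu)\le\mathcal A(\mathcal S)\big)\ge3/4$$
for every set of items, every distribution $\mu$, and every sample size. It may use any method at all.

**Theorem 5.2.** *Assume NP ⊄ BPP. Let $\mathcal A$ be a polynomial-time valid bound and let $\eta\in(0,1/2)$. For infinitely many $m$ there is a distribution $\mu$ over $m^{O(1)}$ items such that, for $\mathcal S\sim\mu^m$, with probability at least $1/2$,*
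$$\mathsf D(\mathcal F,\mathcal S,\mu)\le m^{-1/2+\eta}\qquad\text{and}\qquad\mathcal A(\mathcal S)\ge1-\eta .$$

**Certificates.** Unlimited time for choosing a search order or a relaxation does not help if the result must be quick to check.

**Corollary 5.3.** *Let $\eta\in(0,1/2)$. Unless coNP ⊆ AM, no sound proof system with polynomial-time verification has polynomial-size proofs of "$\hat{\mathsf R}\le0.49$" for all large samples on which the itemsets have $\hat{\mathsf R}\le m^{-1/2+\eta}$.*

## 6 Conclusion

Assuming NP ⊄ BPP, we found the approximation exponent of the ERA for every pattern language generated by Boolean connectives. For itemsets, a bound that is valid for all distributions must sometimes be slow or sometimes be nearly vacuous, even when the true deviation is tiny. Our hard samples have long transactions, so the results are compatible with the good behavior of MCRapper on benchmark data.

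Two questions remain open. We do not know whether affine languages admit an approximation scheme. We also do not know whether the first part of Corol. 4.4 holds under the sole assumption NP ⊄ BPP.

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 3.2.** Let $O$ be a largest shattered set. Looking only at the signs in $O$, choose a trace that on $O$ is the indicator of the positive signs. The other coordinates contribute zero in expectation, so $\nu\ge|O|/2$. No discrepancy exceeds the number of positive signs, so $\nu\le m/2$. The square-root bound is Massart's lemma for the vectors $y-\frac12\mathbf 1$, which have norm $\sqrt m/2$. The bound on $|Y|$ is the Sauer–Shelah lemma.

Part 2 holds because the maximum of a sum is at most the sum of the maxima.

For part 3, two traces $y,y'$ give $\nu\ge\frac12\mathbb E|\langle\sigma,y-y'\rangle|$. The expectation is at least $1$ by Jensen's inequality and at least $\sqrt{t/2}$ by Khintchine's. ∎

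**Proof of Lemma 4.5.** Suppose $U$ opens the locks with indices in $O$. For each $i\in O$ choose $K_i\in\mathcal K_i$ with $K_i\subseteq U$. For $i,j\in O$ we have $K_i\cap B_j=\emptyset$, so $(i,K_i)\in s_j$ exactly when $i\ne j$. Given $A\subseteq O$, the itemset $\{\top\}\cup\{(i,K_i):i\in O\setminus A\}$ is therefore contained in $s_j$, for $j\in O$, exactly when $j\in A$. Hence $O$ is shattered.

Conversely, let $O$ be shattered. Since $|V|\ge1$, we may assume $|O|\ge2$. For each $j\in O$, some itemset is contained in every transaction indexed by $O$ except $s_j$. One of its items is thus missing from $s_j$ and present in the others. That item is neither $\top$ nor $\bot$, so we write it as $(i_j,K_j)$. Then
$$K_j\cap B_{j'}=\emptyset\qquad\text{for all distinct }j,j'\in O.\tag{2}$$

Let $O_1=\{j\in O:K_j\cap B_j\ne\emptyset\}$, and pick $v_j\in K_j\cap B_j$ for each $j\in O_1$. By (2) these pins are distinct, so $|O_1|\le|V|$.

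For $j\in O\setminus O_1$, the item can be missing from $s_j$ only because $i_j=j$. Hence $K_j\in\mathcal K_j$. By (2) and the definition of $O_1$, the union of these keys opens every lock indexed by $O\setminus O_1$. So $|O\setminus O_1|\le\mathsf{opt}$. ∎

**Proof of Lemma 4.6.** If $\mathcal D$ is complete, some $U$ leaves at most $m/\log^2m$ locks closed in expectation. Apply Markov's inequality and Lemma 4.5.

If $\mathcal D$ is sound, a fixed $U$ opens at least $t$ locks with probability at most $\binom mt m^{-t}\le1/t!$. Take $t=|V|$ and a union bound over the $2^{|V|}$ sets $U$, and apply Lemma 4.5. ∎

**Proof of Thm. 4.2.** Apply Thm. 3.3 to $\varphi$. Let $V=X\times\Sigma$ and $m=\lceil(2|V|)^{1/\eta}\rceil$, which is polynomial in $N$. Let $p$ be the power of two in $[\delta^{1/(2q)},2\delta^{1/(2q)})$.

We draw a *basic lock* as follows. Choose a uniform constraint, with variables $x_1,\dots,x_q$. Each accepted string $a$ gives the key $\{(x_i,a_i):i\le q\}$. Each pin in $\{x_1,\dots,x_q\}\times\Sigma$ is a blocker independently with probability $p$.

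If $\pi$ is a satisfying assignment, then $\{(x,\pi(x)):x\in X\}$ opens a basic lock with probability $(1-p)^q\ge1-qp$.

Suppose instead that $\varphi$ is unsatisfiable. Fix $U\subseteq V$ and let $U_x=\{a:(x,a)\in U\}$. Let $\mathsf E$ be the event that $U$ contains a key of the chosen constraint. Since $(1-p)^u\le1/(pu)$ for $u\ge1$,
$$\Pr(U\text{ opens})=\mathbb E\Big[\mathbf 1_{\mathsf E}\prod_{i=1}^q(1-p)^{|U_{x_i}|}\Big]\le p^{-q}\,\mathbb E\Big[\mathbf 1_{\mathsf E}\prod_{i=1}^q\frac1{|U_{x_i}|}\Big].$$
Assign to each variable $x$ an independent uniform element of $U_x$, or any value if $U_x$ is empty. The last expectation is at most the expected fraction of constraints that this assignment satisfies, and hence at most $\delta$. So $U$ opens a basic lock with probability at most $p^{-q}\delta\le\sqrt\delta$.

A lock of $\mathcal D$ is the product of $R=\lceil2\log m/\log(1/\delta)\rceil$ independent basic locks. Its blockers are all of their blockers, and its keys are the unions of one key from each. A set opens the product exactly when it opens every factor.

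If $\varphi$ is unsatisfiable, every $U$ opens the product with probability at most $\delta^{R/2}\le1/m$, so $\mathcal D$ is sound. If $\varphi$ is satisfiable, the failure probability of the set above is at most
$$Rqp=O\big(\sqrt{\log N}\big)\,2^{-\sqrt{\log N}/(2q)}\le1/\log^2m$$
for large $N$, so $\mathcal D$ is complete.

A lock has at most $|\Sigma|^{qR}\le(m^2/\delta)^{cq}\le m^{3cq}$ keys. Thus Alg. 1 runs in polynomial time and creates at most $m^{3cq+1}+2$ items. Since $2|V|\le m^\eta$, Lemma 4.6 completes the proof. ∎

**Proof of Thm. 4.3.** Apply Thm. 3.4 with $\theta=\eta/5$ and $s\le2^{-8}$. Set
$$\ell=\log m,\quad T=\Big\lceil\frac{4(\ell+1)}{\log(1/s)}\Big\rceil,\quad L=4\ell^3,\quad b=\lceil4q\log L\rceil,\quad h=\lfloor2^b/\ell^2\rfloor .$$
Then $T=\Theta(\ell)$ and $b=O(\log\ell)$. For large $m$ we therefore have
$$T\ge4b,\qquad b(2qT)^b\le2^T,\qquad \frac1{2\ell^2}\le h2^{-b}\le\frac1{\ell^2}.\tag{3}$$

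*The locks.* Let $V=X^b\times\{0,1\}^b$. Draw $T$ constraints independently and uniformly. Let $P=\{1,\dots,T\}\times\{1,\dots,q\}$ be the set of their positions, and let $x(u)$ be the variable at position $u\in P$. Functions on $P$ act on tuples $\mathbf u\in P^b$ coordinatewise.

Call $y:P\to\{0,1\}$ *accepting* if it gives each of the $T$ constraints an accepted string. Each accepting $y$ yields the key
$$K_y=\{(x(\mathbf u),y(\mathbf u)):\mathbf u\in P^b\}.$$
For the blockers, draw $h$ independent uniform pairs $(\mathbf u,a)\in P^b\times\{0,1\}^b$ and take the pins $(x(\mathbf u),a)$.

A lock has at most $s^{-\theta T}=O(m^{4\theta})$ keys, each with at most $(qT)^b=m^{o(1)}$ pins. So Alg. 1 runs in time polynomial in $m$ and creates at most $m^{1+\eta}$ items for large $m$. It never needs to list $V$. Moreover,
$$2|V|=2(2|X|)^b\le N^{c_\eta\log\log m}$$
for a suitable $c_\eta$. By Lemma 4.6, it remains to prove completeness and soundness.

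*Completeness.* Let $\pi$ satisfy all constraints, and let $U=\{(\mathbf z,\pi(\mathbf z)):\mathbf z\in X^b\}$. Then $U$ contains the key of $y=\pi\circ x$. Each blocker lies in $U$ with probability $2^{-b}$. By (3), $U$ opens the lock with probability at least $1-1/\ell^2$.

*Soundness.* Let $\varphi$ be unsatisfiable and fix $U\subseteq V$. Define
$$U(\mathbf z)=\{a:(\mathbf z,a)\in U\},\qquad \bar L=\frac1{|P|^b}\sum_{\mathbf u\in P^b}|U(x(\mathbf u))| .$$
The quantity $\bar L$ depends only on the $T$ constraints. Given constraints with $\bar L>L$, the set $U$ avoids all blockers with probability
$$(1-\bar L2^{-b})^h\le e^{-2\ell}\le\frac1{2m}.$$
Let $\mathsf G$ be the event that $\bar L\le L$ and $U$ contains a key. It suffices to show that $\Pr(\mathsf G)\le1/(2m)$.

For $\mathbf z\in X^b$, $j\le b$, and $\alpha\in\{0,1\}^{j-1}$, let $\mathrm{vote}(\mathbf z,j,\alpha)$ be the more common $j$-th bit among the strings of $U(\mathbf z)$ that begin with $\alpha$. Ties are resolved as $0$. For every $a\in U(\mathbf z)$,
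$$\big|\{j:\mathrm{vote}(\mathbf z,j,a_1\cdots a_{j-1})\ne a_j\}\big|\le\log|U(\mathbf z)| .\tag{4}$$
Indeed, each wrong vote at least halves the number of strings that agree with $a$ so far, and $a$ itself always remains.

Suppose $\mathsf G$ holds, with $K_y\subseteq U$. Then $y(\mathbf u)\in U(x(\mathbf u))$ for every $\mathbf u$. Average (4) over $\mathbf u$ and use the concavity of the logarithm. For uniform $\mathbf u\in P^b$ and uniform $j\le b$, this gives
$$\Pr_{\mathbf u,j}\Big(\mathrm{vote}\big(x(\mathbf u),j,y(u_1)\cdots y(u_{j-1})\big)\ne y(u_j)\Big)\le\frac{\log L}b\le\frac1{4q}.$$
We can therefore fix $j$ and the positions $(u_i)_{i\ne j}$ so that the same bound holds over $u_j$ alone. Put $\alpha=y(u_1)\cdots y(u_{j-1})$, and call $\tau=(j,(u_i)_{i\ne j},\alpha)$ a *seed*. A seed defines an assignment to all of $X$:
$$\pi_\tau(z)=\mathrm{vote}\big((x(u_1),\dots,x(u_{j-1}),z,x(u_{j+1}),\dots,x(u_b)),\,j,\,\alpha\big).$$
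For our seed, $\pi_\tau(x(u))\ne y(u)$ on at most $|P|/(4q)=T/4$ positions. Hence $\pi_\tau$ satisfies at least $3T/4$ of the $T$ constraints. Fewer than $b\le T/4$ constraints contain a position of the seed. So $\pi_\tau$ satisfies at least $T/2$ of the other constraints.

The set of possible seeds does not depend on the constraints drawn, and it has at most $b(2qT)^b\le2^T$ elements. Fix a seed, and condition on the constraints that contain its positions. This determines $\pi_\tau$. The other constraints remain independent, and each is satisfied by $\pi_\tau$ with probability at most $s$. Thus at least $T/2$ of them are satisfied with probability at most $2^Ts^{T/2}$. A union bound over the seeds, together with $s\le2^{-8}$, gives
$$\Pr(\mathsf G)\le4^Ts^{T/2}\le s^{T/4}\le\frac1{2m}.\qquad∎$$

**Proof of Corol. 4.4.** For part 1, take $m=\lceil N^{(2c_\eta/\eta)\log\log N}\rceil$ in Thm. 4.3. For large $N$ we have $\log\log m\le2\log\log N$, and so $N^{c_\eta\log\log m}\le m^\eta$.

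For part 2, fix $\kappa>0$ and take $m=2^{\lceil N^\kappa\rceil}$. In the unsatisfiable case $\mathsf{vc}\le2^{O((\log\log m)^2)}$. By Lemma 3.2, the ERA multiplied by the stated ratio is then $o(1)$. In the satisfiable case the ERA is $1/2-o(1)$. An approximation algorithm would thus decide 3SAT in time $m^{O(1)}=2^{O(N^\kappa)}$. ∎

For Thm. 4.7 we first treat a single scale.

**Lemma A.1.** *Let $g_1,\dots,g_M$ be linear forms on a finite vector space $Z$ over $\mathbb F_2$, and let $\chi_i(z)=(-1)^{g_i(z)}$. If the forms can be split into $k$ linearly independent sets, some possibly empty, then*
$$\mathbb E_\sigma\max_{z\in Z}\sum_{i=1}^M\sigma_i\chi_i(z)\ge\frac M{4\sqrt k}.$$

*Proof.* Let $H(\sigma)$ be the maximum and let $a=1/(2\sqrt k)$. Define a distribution $Q$ on the signs: draw $z$ uniformly, and then draw the $\sigma_i$ independently with means $a\chi_i(z)$. Evaluating the sum at this $z$ shows that $\mathbb E_QH\ge aM$.

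The density of $Q$ with respect to uniform signs is $\rho(\sigma)=\mathbb E_z\prod_i(1+a\sigma_i\chi_i(z))$. Since $\chi_i(z)\chi_i(z')=\chi_i(z+z')$,
$$\mathbb E_\sigma\rho^2=\mathbb E_z\prod_i\big(1+a^2\chi_i(z)\big)\le\mathbb E_z\exp\Big(a^2\sum_i\chi_i(z)\Big).$$
Within a linearly independent set, the $\chi_i(z)$ are independent uniform signs. Hölder's inequality over the $k$ sets therefore bounds the right-hand side by
$$\cosh(ka^2)^{M/k}\le\exp(Mka^4/2).$$
By Jensen's inequality, the relative entropy satisfies $\mathbb E_Q\ln\rho\le\ln\mathbb E_\sigma\rho^2\le Mka^4/2$.

Changing one sign changes $H$ by at most $2$. Hence $\ln\mathbb E_\sigma e^{\lambda(H-\mathbb E_\sigma H)}\le\lambda^2M/2$ by the bounded differences inequality [5]. The variational formula for relative entropy [5] now gives, for every $\lambda>0$,
$$\mathbb E_QH-\mathbb E_\sigma H\le\frac{Mka^4}{2\lambda}+\frac{\lambda M}2 .$$
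Taking $\lambda=a^2\sqrt k$ yields $\mathbb E_\sigma H\ge aM-a^2M\sqrt k=M/(4\sqrt k)$. ∎

**Proof of Thm. 4.7.** The discarded indices are constant coordinates and do not affect $\nu$. We call $A_j$ the $j$-th *layer*, and let $Z_j$ be the span of its vectors. By maximality, $Z_j$ contains the vectors of all later layers. Thus $Z_1\supseteq Z_2\supseteq\cdots$ and $\dim Z_j=r_j$.

*Upper bound.* The layers $j\in[2^t,2^{t+1})$ contain at most $2^tr_{2^t}$ indices, and $Y$ has $2^{r_{2^t}}$ restrictions to them. Parts 1 and 2 of Lemma 3.2 give
$$\nu\le\sqrt{\frac{\ln2}2}\sum_{t\ge0}2^{t/2}r_{2^t}=\sqrt{\frac{\ln2}2}\sum_j(r_j-r_{j+1})\sum_{t:\,2^t\le j}2^{t/2}\le\frac{\sqrt{(\ln2)/2}}{1-2^{-1/2}}\,\Lambda\le2.1\,\Lambda .$$

*Lower bound.* Let $\chi_i(z)=(-1)^{\langle g_i,z\rangle}$ and $W=\mathbb E_\sigma\max_z\sum_i\sigma_i\chi_i(z)$. By the symmetry of the signs, $\nu=W/2$.

Fix integers $1=J_0<J_1<\cdots$, and let block $t$ consist of the layers $j\in[J_t,J_{t+1})$. On the subspace $Z_{J_{t+1}}^\perp$, the forms of such a layer span a space of dimension $r_j-r_{J_{t+1}}$. In each layer, *keep* that many indices whose restricted forms are linearly independent.

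We construct $z=\sum_tz_t$ with $z_t\in Z_{J_{t+1}}^\perp$, going from the last nonempty block to the first. When we reach block $t$, the sum $z'$ of the vectors already chosen depends only on signs in later blocks. So the products $\sigma_i\chi_i(z')$ in block $t$ are conditionally independent uniform signs. Choose $z_t$ to maximize $\sum_i\sigma_i\chi_i(z')\chi_i(z_t)$ over the kept indices of the block.

The vectors chosen afterwards lie in $Z_{J_t}^\perp$, so they do not change the values in block $t$. The signs of indices that were not kept are never consulted, so those indices contribute zero in expectation. Applying Lemma A.1 to each block gives
$$W\ge\sum_t\sum_{j=J_t}^{J_{t+1}-1}\frac{r_j-r_{J_{t+1}}}{4\sqrt{J_{t+1}-J_t}}=\sum_t\sum_{j=J_t}^{J_{t+1}-1}(r_j-r_{j+1})\frac{j-J_t+1}{4\sqrt{J_{t+1}-J_t}} .$$

Use this inequality with the two sequences $(1,4,16,\dots)$ and $(1,2,8,32,\dots)$. If $2^u\le j<2^{u+1}$ with $u\ge1$, one of the sequences has the block $[2^{u-1},2^{u+1})$. For that sequence, the coefficient of $r_j-r_{j+1}$ is at least
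$$\frac{j/2}{4\sqrt{3j/2}}=\frac{\sqrt j}{4\sqrt6}.$$
For $j=1$, the second sequence gives the coefficient $1/4$. All terms are nonnegative, so adding the two inequalities gives $2W\ge\Lambda/(4\sqrt6)$. Hence $\nu\ge\Lambda/(16\sqrt6)\ge\Lambda/40$. ∎

**Proof of Thm. 4.1.** Passing to the dual clone and complementing the transactions replaces each trace $y$ with $\mathbf 1-y$. This preserves $\nu$, and it turns maximization for $\sigma$ into maximization for $-\sigma$. So we may assume that $\mathsf C=[\Omega]$ appears in the list of Thm. 3.1. We can also test whether $|Y|=1$, by inspecting each transaction separately. If so, $\nu=0$. Otherwise $1/2\le\nu\le m/2$ by Lemma 3.2.

*Tame clones.* We show that every linear function can be maximized over $Y$ in polynomial time.

- If $\mathsf C\subseteq[\neg,0]$, there are at most $2d+2$ traces.
- If $\mathsf C\supseteq\mathsf M$, then $\mathrm{maj}\in\mathsf C$. By the Baker–Pixley theorem, $Y$ is determined by its restrictions to at most two coordinates. These are closed under $\wedge$ and $\vee$, so they are described by conditions $y_i=0$, $y_i=1$, and $y_i\le y_j$. This is a maximum-weight closure problem, which is solved by a minimum cut [25].
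- If $\mathsf C\supseteq[\mathrm{maj},x\oplus y\oplus z]$, the same restrictions determine $Y$, and they are affine. They are described by conditions $y_i=0$, $y_i=1$, $y_i=y_j$, and $y_i\ne y_j$. Each connected component of these conditions has at most two solutions.
- If $\mathsf C=\mathsf S^\infty\cap\mathsf C'$ with $\mathsf C'\supseteq\mathsf M$, the members of $\mathsf C$ are the functions $x_j\wedge g$ with $g\in\mathsf C'$. For each item $j$, we maximize over $\mathsf C'$ on the transactions that contain $j$.

This computes the $n$-MCERA exactly. Each maximum discrepancy lies in $[-m,m]$. So when $\nu\ge1/2$, Hoeffding's inequality shows that $n=O(m^2/\epsilon^2)$ trials, followed by a rescaling, approximate $\nu$ within $1+\epsilon$.

*Affine clones.* Return $2.1\Lambda/m$ and apply Thm. 4.7.

*Conjunctive clones.* The set $Y$ has a least element $y^-$. Let $t$ be the largest Hamming distance from $y^-$ to a trace. It is attained at an item column or a constant vector, so it is easy to compute. Subtracting $y^-$ from all traces shows that $\nu\le t$, and Lemma 3.2 gives $\nu\ge\sqrt{t/8}$. Thus $t$ approximates $\nu$ within $\sqrt{8m}$.

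On the samples of Thm. 4.2, Lemma 3.2 gives, with probability $1-o(1)$,
$$\hat{\mathsf R}\ge\frac12-\frac1{2\log m}\quad\text{or}\quad\hat{\mathsf R}\le m^{-1/2+\eta/2}\sqrt{\ln(m+1)},\tag{5}$$
according to whether $\varphi$ is satisfiable or not. For large $m$ the second bound is below $m^{-1/2+\eta}$, and it is still $o(1)$ after multiplication by $m^{1/2-\eta}$. This proves both negative statements.

*Intersecting clones.* Set $k=2$ if $\mathsf C=[\mathrm{maj}]$. The ratio $m$ follows from the first paragraph of this proof.

For hardness, take a graph with $m$ vertices and clique number $\omega$. Create one item for each nonempty clique of size at most $k$, and one dummy item. Let $s_i$ consist of the clique items that contain vertex $i$. Two transactions share an item only if their vertices are adjacent. Since $\mathsf C\subseteq\mathsf S^2$, the support of every trace is a clique. Hence $\nu\le\omega$.

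Conversely, every nonempty clique $Q$ is the support of a trace.

- If $\mathsf C\supseteq\mathsf S^k\cap\mathsf M$, let $f(x)=1$ exactly when $x\supseteq s_i$ for some $i\in Q$. This function is monotone and nonconstant. It lies in $\mathsf S^k$ because any $k$ or fewer vertices of $Q$ form an item. The singleton items ensure that $f(s_j)=0$ for $j\notin Q$.
- If $\mathsf C=[\mathrm{maj}]$, take the sets $s_i$ for $i\in Q$ and the complements of the sets $s_j$ for $j\notin Q$. Any two of these share an edge item, a singleton item, or the dummy item. Extend them to a maximal intersecting family. Its indicator is monotone and self-dual, so it lies in $[\mathrm{maj}]$, and its trace has support $Q$.

In a maximum clique, select the positive signs, or a single vertex if there are none. This shows that $\nu\ge\omega/2-2^{-\omega}$. Hence $\nu\le\omega\le2\nu+1$. Approximating $\omega$ within $m^{1-\eta'}$ is NP-hard for every $\eta'>0$ [30], which gives the claimed hardness.

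It remains to approximate $m/2-\nu$. The clone contains the near-unanimity operation "at least $k$ out of $k+1$". Greedily find a maximal collection of disjoint unshattered sets of at most $k$ indices, and let $t$ be their number. Among the remaining indices, every set of size at most $k$ is shattered. By the Baker–Pixley theorem the remaining indices are shattered as a whole, so $\nu\ge(m-kt)/2$.

On each unshattered set $A$ of the collection, the indicator of the positive signs fails to be a trace with probability at least $2^{-k}$. In that event the maximum discrepancy on $A$ is at least one less than the number of positive signs. So the value of $\nu$ on $A$ is at most $|A|/2-2^{-k}$. With part 2 of Lemma 3.2 we obtain
$$t\,2^{-k}\le m/2-\nu\le kt/2 .$$
Thus $kt/(2m)$ approximates $1/2-\hat{\mathsf R}$ within $k2^{k-1}$. ∎

**Proof of Corol. 5.1.** Use the samples of Thm. 4.2 and draw the signs at random. Because of the item $\bot$, the $n$-MCERA is nonnegative, and its mean is $\hat{\mathsf R}$. In the first case of (5), it is at least $1/4$ with probability $1-o(1)$ by the bounded differences inequality. In the second case, Markov's inequality shows that its product with $m^{1/2-\eta}$ tends to zero in probability. An approximation algorithm would therefore decide 3SAT with probability at least $2/3-o(1)$. ∎

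**Proof of Thm. 5.2.** Apply Thm. 4.2 to $\varphi$, and let $M$ be the number of transactions that it produces. We condition on the success of the reduction. Let $\mu$ pick one of the $M$ indices uniformly and return its transaction. Draw a sample $\mathcal S$ of size $m=\lfloor M/\log M\rfloor$.

Suppose $\varphi$ is satisfiable, and let $O$ be a shattered set of at least $M-M/\log M$ indices. Some itemset is contained in exactly those transactions of $O$ that were drawn. Its true frequency is at most $(m+M-|O|)/M\le2/\log M$. Its sample frequency is at least the fraction of draws that fall in $O$, which tends to $1$ in probability. So $\mathsf D\ge1-\eta$ with probability $1-o(1)$. Since $\mathcal A$ is valid,
$$\Pr(\mathcal A(\mathcal S)\ge1-\eta)\ge3/4-o(1).$$

Suppose $\varphi$ is unsatisfiable. The itemsets then have at most $(M+1)^{M^\eta}$ traces on the support of $\mu$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$,
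$$\mathsf D\le\sqrt{\frac{M^\eta\ln(M+1)+\ln(2m)}{2m}}\le m^{-1/2+\eta}$$
for large $m$. If the theorem failed for $\mathcal A$, we would have
$$\Pr(\mathcal A(\mathcal S)\ge1-\eta)\le1/2+1/m$$
for all large instances of this kind. Repeating the whole experiment a constant number of times would then place 3SAT in BPP. ∎

**Proof of Corol. 5.3.** Suppose such a proof system exists. Arthur runs the reduction of Thm. 4.2 with public coins, and Merlin sends a proof that $\hat{\mathsf R}\le0.49$. By (5), with probability $1-o(1)$, a short proof exists if $\varphi$ is unsatisfiable and the statement is false if $\varphi$ is satisfiable. Hence coNP ⊆ AM. ∎
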